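# EXACT SOLUTIONS FROM A BOUNDED NUMBER OF CONSECUTIVE SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

Held, Wolfe and Crowder proved that, when the step sizes tend to zero and have a divergent sum, the columns generated by the subgradient method after any given step eventually contain an exact solution of the underlying linear program. They assumed an unconstrained problem and bounded iterates, and did not estimate the number of columns. Here polyhedral constraints are admitted and boundedness is not assumed. If also the ratio of successive step sizes tends to one, then from some step on every $\lfloor\kappa^2\rfloor+1$ consecutive columns suffice, where $\kappa$ is a condition number independent of the costs. In general this count cannot be reduced even by one. The nonincreasing, vanishing step sizes for which each run needs only a bounded number of consecutive columns are characterized.

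## 1. Introduction

Lagrangian relaxation and decomposition lead to problems of the form

$$\text{maximize } w(\pi),\quad \pi\in S, \tag{1.1}$$

where

$$w(\pi)=\min\{c_k+\pi\cdot v_k\colon k=1,\dots,K\} \tag{1.2}$$

and $S$ is a nonempty polyhedron in $E^n$ on which $w$ is bounded above. The number $K$ of "columns" $(c_k,v_k)$ is finite, but usually too large for them to be listed. What one often wants is a solution of the dual linear program, which has a variable for each column. The subgradient method produces one column at each step. This paper determines how many consecutive columns must be kept, late in a run, to solve that program exactly.

Held, Wolfe and Crowder [10] introduced the *core problem* $P(J,J^*)$, in which only the columns of steps $J,\dots,J^*$ appear. Their Theorem 6.3 supposes that $S=E^n$, that the step sizes tend to zero and have a divergent sum, and that the iterates are bounded. It concludes that for each $J$ some $J^*$ makes the core problem solve the full one. The proof waits until every column that will ever be chosen has appeared, so it gives no estimate of $J^*$. They left the efficiency of the procedure as a question.

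Most later work on recovering solutions has used weighted averages of the columns [3, 13, 15, 18, 19], obtaining error bounds or optimality in the limit. For functions like (1.2), the distance to the optimal set can be estimated in terms of the step size; see Goffin [6] and Johnstone and Moulin [12]. Supittayapornpong, Huang and Neely [20] use such an estimate, with a unique maximizer, to accelerate averaging. When the maximizer is unique these estimates lead readily to cores of bounded length, although we have not seen that stated. In general they leave the iterates free to travel along the optimal set. The boundedness theorems of Block and Levin [4], Amaldi and Hauser [1] and Harks [8] limit such travel for unconstrained iterations, but do not give the count obtained here. Other algorithms can find exact solutions of rational problems from polynomially many generated columns [5, 7]; our subject is the unmodified subgradient method.

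Our main result is Theorem 4.2. It extends the theorem of [10] to any polyhedron $S$, without a boundedness hypothesis. When the ratio of successive step sizes also tends to one, it shows that

$$J^*=J+\lfloor\kappa^2\rfloor \tag{1.3}$$

will do for all sufficiently large $J$. The number $\kappa$ depends only on the vectors $v_k$ and the constraint normals of $S$. Thus the length of the core does not grow as the steps shrink, and the bound does not depend on the costs, the starting point or the breaking of ties. Formula (1.3) is best possible for every integer value $\kappa^2\ge4$.

Section 2 defines the method and $\kappa$. Section 3 shows that the optimal point nearest to the iterate eventually stops moving, which is the fact behind the exact constant. Section 4 proves the main theorem, together with a finite optimality test and a version with an explicit condition on $J$. Section 5 shows how far the bound and the hypotheses are necessary. Sections 6 and 7 treat the assignment and traveling-salesman problems studied in [10].

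## 2. The subgradient method and its core problem

Write $S=\{\pi\colon a_i\cdot\pi\ge b_i,\ i\in I\}$, with $I$ finite and possibly empty. Let $w^*$ be the maximum in (1.1). We suppose that some $v_k\ne0$.

*The subgradient algorithm.* Start from any $\pi^0\in S$. At step $j$ choose any index $k(j)$ attaining the minimum (1.2) at $\pi^j$, put $(c^j,v^j)=(c_{k(j)},v_{k(j)})$, and set

$$\pi^{j+1}=P_S(\pi^j+t_jv^j), \tag{2.1}$$

where $t_j>0$ and $P_S$ is the Euclidean projection on $S$.

We have $|\pi^{j+1}-\pi^j|\le t_j|v^j|$, and the Kuhn–Tucker conditions for the projection give

$$\pi^{j+1}-\pi^j=t_jv^j+\sum_i\mu_{ij}a_i, \tag{2.2}$$

where $\mu_{ij}\ge0$, and $\mu_{ij}>0$ only if $a_i\cdot\pi^{j+1}=b_i$. The step-size conditions of [10] are

$$t_j\to0,\qquad \sum_j t_j=\infty. \tag{2.3}$$

For $J\le J^*$, the core problem $P(J,J^*)$ is

$$\min\Big\{\sum_{j=J}^{J^*}c^jy_j-\sum_i b_iu_i\colon\ y\ge0,\ u\ge0,\ \sum_{j=J}^{J^*}y_j=1,\ \sum_{j=J}^{J^*}y_jv^j+\sum_iu_ia_i=0\Big\}.$$

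For $S=E^n$ this is the problem of [10]. The *full problem* is the same program with all $K$ columns. For a nonempty set $A$ of indices put $w_A(\pi)=\min_{k\in A}(c_k+\pi\cdot v_k)$. By duality, the value of $P(J,J^*)$ is $\sup_S w_A$ for $A=\{k(J),\dots,k(J^*)\}$, an infeasible program having value $+\infty$. We call the core *exact* if its value is $w^*$. Each of its optimal solutions then solves the full problem. An exact core remains exact when columns are added.

Let $G=\max_k|v_k|$. For $A$ nonempty and $B\subseteq I$, put

$$C(A,B)=\operatorname{conv}\{v_k\colon k\in A\}+\operatorname{cone}\{a_i\colon i\in B\}.$$

Let $\gamma$ be the largest number such that

(i) each $C(A,B)$ either contains the origin or is at distance at least $\gamma$ from it;

(ii) each nonzero $v_k$ has length at least $2\gamma$.

There are finitely many sets $C(A,B)$, all closed, so $\gamma>0$. Define

$$\kappa=G/\gamma\ge2,\qquad R=G^2/(2\gamma)=\kappa^2\gamma/2.$$

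We need Hoffman's error bound [11] with the constant $\gamma$.

**Lemma 2.1.** *If $Z=\{z\in S\colon w_A(z)\ge\alpha\}$ is nonempty and $\pi\in S\setminus Z$, then $\alpha-w_A(\pi)\ge\gamma\operatorname{dist}(\pi,Z)$.*

**Proof.** Let $p$ be the point of $Z$ nearest to $\pi$. By the theorems of Kuhn–Tucker and Carathéodory,

$$p-\pi=\sum_{k\in A'}\lambda_kv_k+\sum_{i\in B}\mu_ia_i,$$

where the coefficients are positive, and the vectors are linearly independent normals of constraints of $Z$ that are tight at $p$. For these constraints, $(p-\pi)\cdot a_i\le0$ and $(p-\pi)\cdot v_k\le\alpha-w_A(\pi)$. With $\Lambda=\sum\lambda_k$ we obtain

$$0<|p-\pi|^2\le\Lambda(\alpha-w_A(\pi)).$$

Thus $A'$ is nonempty. The set $C(A',B)$ contains $(p-\pi)/\Lambda$ and, by independence, does not contain the origin. Hence $\Lambda\le|p-\pi|/\gamma$, and the lemma follows. ∎

Let $\rho_j$ be the distance from $\pi^j$ to the optimal set. Lemma 2.1 gives

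$$w^*-w(\pi^j)\ge\gamma\rho_j. \tag{2.4}$$

Since projection does not increase distances, every $z\in S$ satisfies

$$|\pi^{j+1}-z|^2\le|\pi^j-z|^2-2t_j\big(c^j+z\cdot v^j-w(\pi^j)\big)+t_j^2|v^j|^2. \tag{2.5}$$

Practical rules often divide the step by $|v^j|$ or $|v^j|^2$. To include them, call a positive sequence $\{\tau_j\}$ a *scale* for the steps if

$$\tau_j\le t_j\le\tau_jG^2/|v^j|^2,$$

with $t_j=\tau_j$ when $v^j=0$. One may always take $\tau_j=t_j$. By (ii), $t_j\le\kappa^2\tau_j/4$, so (2.3) holds for the steps if and only if it holds for the scale. The next lemma is a form of the usual distance recursion [6, 12].

**Lemma 2.2.** *Let $\{\tau_j\}$ be a scale. If $\rho_j\le R\tau_j$, then $\rho_{j+1}\le R\tau_j$. If $\rho_j\ge R\tau_j$, then*

$$\rho_{j+1}\le\rho_j-\gamma\tau_j(1-R\tau_j/\rho_j).$$

**Proof.** Put $r=R\tau_j$, so that $t_j|v^j|^2\le2\gamma r$. Apply (2.5) to the optimal point nearest to $\pi^j$ and use (2.4):

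$$\rho_{j+1}^2\le\rho_j^2-2\gamma t_j(\rho_j-r)=r^2+(\rho_j-r)(\rho_j+r-2\gamma t_j).$$

Since $2\gamma t_j\le r$, the last expression gives the first assertion. For the second, use $t_j\ge\tau_j$ in the middle expression, and the inequality $\sqrt{\rho^2-2x}\le\rho-x/\rho$. ∎

In particular,

$$\rho_{j+1}\le\max\{\rho_j,R\tau_j\},\qquad\text{and}\qquad\rho_{j+1}\le\rho_j-\tfrac12\gamma\tau_j\ \text{ if }\rho_j\ge2R\tau_j. \tag{2.6}$$

Suppose (2.3) holds, and let $\epsilon>0$. From some step on $2R\tau_j\le\epsilon$. The second inequality of (2.6) then forces $\rho_j$ below $\epsilon$, and the first keeps it there. Thus $\rho_j\to0$ and $w(\pi^j)\to w^*$.

## 3. The limit of the iterates

In this section we assume (2.3) only. The optimal set may be unbounded, and $\sum t_j^2$ may diverge. The proof below cuts the sequence into pieces in which every member of a finite set occurs, a device familiar from work on products of projections [2].

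**Lemma 3.1.** *The sequence $\{\pi^j\}$ converges to an optimal point $\pi^*$.*

**Proof.** The *labels* of step $j$ are the column $k(j)$ and the constraints $i$ with $\mu_{ij}>0$. Attach to each label $l$ an affine function $\phi_l$, namely $c_k+\pi\cdot v_k-w^*$ for a column and $a_i\cdot\pi-b_i$ for a constraint. By (2.2), each step lies in the span of the gradients of its labels. Since $w(\pi^j)\to w^*$ and $|\pi^{j+1}-\pi^j|\to0$, there are numbers $\epsilon(J)\to0$ such that

$$|\phi_l(\pi^j)|\le\epsilon(J)\quad\text{if $j\ge J$ and $l$ is a label of step $j$.} \tag{3.1}$$

For a set $L$ of labels, let $D_L(J)$ be the supremum of $|\pi^q-\pi^p|$ over all $q\ge p\ge J$ such that steps $p,\dots,q-1$ have only labels in $L$. We show by induction on $|L|$ that $D_L(J)\to0$ as $J\to\infty$. For $L$ empty, $D_L=0$.

For nonempty $L$, take such $p$ and $q$. Divide the steps into successive *complete pieces*, ending each as soon as all labels of $L$ have occurred in it. There is a remainder, possibly empty, which misses some label. A complete piece also misses a label when its last step is removed. Hence the iterates of any one piece, or of the remainder, end points included, lie within

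$$\eta(J)=\max_{L'\subsetneq L}D_{L'}(J)+G\sup_{j\ge J}t_j$$

of one another. By induction $\eta(J)\to0$.

If there is no complete piece, then $|\pi^q-\pi^p|\le\eta(J)$. Otherwise let $\pi^r$ be the end point of the last one, and let $H$ bound the lengths of all the gradients. Both $\pi^p$ and $\pi^r$ belong to complete pieces, so (3.1) gives

$$|\nabla\phi_l\cdot(\pi^r-\pi^p)|\le2\big(\epsilon(J)+H\eta(J)\big)\quad\text{for all }l\in L.$$

The vector $\pi^r-\pi^p$ lies in the span of these gradients, and on that span $\max_{l\in L}|\nabla\phi_l\cdot x|$ is a norm. Therefore, with a constant $C_L$ independent of $p$, $q$ and $J$,

$$|\pi^q-\pi^p|\le C_L\big(\epsilon(J)+H\eta(J)\big)+\eta(J).$$

This completes the induction. Taking for $L$ the set of all labels shows that $\{\pi^j\}$ is a Cauchy sequence. Its limit is optimal because $\rho_j\to0$. ∎

Put

$$A^*=\{k\colon c_k+\pi^*\cdot v_k=w^*\},\qquad B^*=\{i\colon a_i\cdot\pi^*=b_i\}.$$

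By (3.1), a label that occurs infinitely often has $\phi_l(\pi^*)=0$. We may therefore fix $J_1$ such that every step $j\ge J_1$ has its column in $A^*$ and its constraint labels in $B^*$.

**Theorem 3.2.** *Let $j\ge J_1$, and let $A$ contain $k(q)$ for all $q\ge j$. Then $\pi^*$ is the point of $\{z\in S\colon w_A(z)\ge w^*\}$ nearest to $\pi^j$. In particular,*

$$\rho_j=|\pi^j-\pi^*|\quad\text{for all }j\ge J_1. \tag{3.2}$$

**Proof.** The set contains $\pi^*$. For any $z$ in it, $(z-\pi^*)\cdot v^q\ge0$ for $q\ge j$, and $(z-\pi^*)\cdot a_i\ge0$ for $i\in B^*$. By (2.2), $(z-\pi^*)\cdot(\pi^{q+1}-\pi^q)\ge0$ for $q\ge j$. Summing gives $(z-\pi^*)\cdot(\pi^*-\pi^j)\ge0$, which characterizes the nearest point. For (3.2), take $A=\{1,\dots,K\}$. ∎

## 4. Establishing exactness

The columns of a late core that is not exact all push the iterate in a common direction. This is the argument of Novikoff's perceptron bound [16]. Relation (3.2) limits how far the iterate can be pushed.

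**Lemma 4.1.** *Assume (2.3). If $J_1\le J\le J^*$ and $P(J,J^*)$ is not exact, then*

$$\gamma\sum_{j=J}^{J^*}t_j\le\rho_J+\rho_{J^*+1}. \tag{4.1}$$

**Proof.** Let $A\subseteq A^*$ be the set of columns of the core. If $0\in C(A,B^*)$, the core has a feasible solution $(y,u)$ with $u$ supported on $B^*$. Its cost is

$$\sum y_j(w^*-\pi^*\cdot v^j)-\sum u_i\,a_i\cdot\pi^*=w^*,$$

contrary to hypothesis. Thus the point of $C(A,B^*)$ nearest the origin has length at least $\gamma$. The unit vector $d$ in its direction satisfies $d\cdot x\ge\gamma$ throughout $C(A,B^*)$. By (2.2), that set contains $(\pi^{j+1}-\pi^j)/t_j$ for $J\le j\le J^*$. Hence $\gamma\sum t_j\le|\pi^{J^*+1}-\pi^J|$, and (3.2) gives the result. ∎

**Theorem 4.2.** *Consider any run of (2.1) whose step sizes satisfy (2.3), and put $N=\lfloor\kappa^2\rfloor$.*

(a) *For every $J$ there is a $J^*$ for which $P(J,J^*)$ is exact.*

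(b) *If $t_{j+1}/t_j\to1$, or more generally if some scale has $\tau_{j+1}/\tau_j\to1$, then $P(J,J+N)$ is exact for all sufficiently large $J$.*

(c) *If the steps have a nonincreasing scale, then the sum of $t_J$ over those $J$ for which $P(J,J+N)$ is not exact is finite.*

**Proof.** For (a) we may suppose $J\ge J_1$. As $J^*\to\infty$, the left side of (4.1) is unbounded and the right side is bounded, so the core becomes exact.

For the other parts choose $\eta>0$ with $(1+\eta)^2\kappa^2<N+1$, and put

$$F=\{j\colon\rho_j>(1+\eta)R\tau_j\}.$$

Call $J\ge J_1$ *regular* if neither $J$ nor $J+N+1$ is in $F$, and the largest of $\tau_J,\dots,\tau_{J+N+1}$ is at most $1+\eta$ times the smallest, $\tau$. If $J$ is regular and $P(J,J+N)$ is not exact, then (4.1) gives

$$\gamma(N+1)\tau\le2(1+\eta)^2R\tau=\gamma(1+\eta)^2\kappa^2\tau,$$

contrary to the choice of $\eta$. It remains to control the indices that are not regular. With $\beta=\gamma\eta/(2+\eta)$, Lemma 2.2 gives

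$$\rho_{j+1}\le\rho_j-\beta\tau_j\quad\text{whenever }\rho_j\ge(1+\eta/2)R\tau_j. \tag{4.2}$$

In case (b), since $\sum\tau_j=\infty$, (4.2) shows that infinitely many $j$ lie outside $F$. For any $j\notin F$, (2.6) and (4.2) give

$$\rho_{j+1}\le\max\{(1+\eta/2)R,\ (1+\eta)R-\beta\}\,\tau_j.$$

The coefficient is less than $(1+\eta)R$. As $\tau_{j+1}/\tau_j\to1$, it follows for large $j$ that $j\notin F$ implies $j+1\notin F$. Thus $F$ is finite, and all large $J$ are regular.

In case (c), let $e_j=\max\{\rho_j-R\tau_j,0\}$, and let $\chi_j$ be $1$ for $j\in F$ and $0$ otherwise. For $j\in F$ we have $e_j\ge\eta R\tau_j\ge\beta\tau_j$. Hence (2.6) and (4.2) give

$$e_{j+1}\le e_j-\beta\chi_j\tau_j+R(\tau_j-\tau_{j+1}),$$

and so $\beta\sum_{j\in F}\tau_j\le e_0+R\tau_0$. An index $J$ with $\tau_J>(1+\eta)\tau_{J+N+1}$ satisfies

$$\tau_J\le(1+1/\eta)(\tau_J-\tau_{J+N+1}).$$

By telescoping, such indices contribute at most $(1+1/\eta)(N+1)\tau_0$ to $\sum\tau_J$. Any other $J\ge J_1$ that is not regular either lies in $F$, or has $J+N+1\in F$ and $\tau_J\le(1+\eta)\tau_{J+N+1}$. These too contribute a finite sum. Finally, $t_J\le\kappa^2\tau_J/4$. ∎

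Part (b) covers $t_j=(j+1)^{-p}$ for $0<p\le1$, and the same steps divided by $|v^j|$. It also covers the formula used in the experiments of [10],

$$t_j=\lambda_j\big(\bar w-w(\pi^j)\big)/|v^j|^2,\qquad\bar w>w^*,$$

provided $\lambda_j\to0$, $\sum\lambda_j=\infty$ and $\lambda_{j+1}/\lambda_j\to1$. To see this, take $\tau_j=\lambda_j(\bar w-w(\pi^j))/G^2$. Since $w^*-w(\pi^j)\le G\rho_j$, we have $R\tau_j\le\max\{1,\rho_j\}$ for large $j$, so $\rho_j$ is bounded by (2.6). Hence (2.3) holds, $w(\pi^j)\to w^*$, and $\tau_{j+1}/\tau_j\to1$.

One would also like to recognize an exact core. Any $p\in S$ at which $w$ equals the value of the core proves both optimal. This is the usual stopping test of column generation, also used by Lee [14, Proposition 6.3]. Theorem 3.2 tells us how to choose $p$ so that the test must eventually succeed.

**Corollary 4.3.** *Assume (2.3) and fix $J$. When $P(J,j)$ is feasible, let $A$ be its set of columns, and let $p^j$ be the maximizer of $w_A$ on $S$ nearest to $\pi^j$. For all large $j$, $p^j=\pi^*$ and $w(p^j)$ equals the value of $P(J,j)$.*

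**Proof.** For large $j$ the core is exact, and $A$ contains every column chosen from step $J$ on. Apply Theorem 3.2. ∎

Theorem 4.2(b) does not say how large $J$ must be. At the price of a factor ten in the length of the core we can give an explicit condition, and also dispense with (2.3). Let $\delta$ be the least positive finite number of the form $\sup_Sw_A-w^*$, with $\delta=\infty$ if there is none.

**Theorem 4.4.** *Put $N=\lfloor10\kappa^2\rfloor$. Suppose the steps have a nonincreasing scale with $\tau_{j+N}\ge\tau_j/2$ for all $j$. Then $P(J,J+N)$ is exact whenever*

$$\tau_0+\dots+\tau_J>2\rho_0/\gamma\qquad\text{and}\qquad3G^2\tau_J\le\delta.$$

**Proof.** We first show that $\rho_J\le4R\tau_J$. By (2.6) and the first condition, there is a last index $q\le J$ with $\rho_q\le2R\tau_q$. If $q=J$ the claim holds. Otherwise (2.6) gives

$$0<\rho_J\le\kappa^2\gamma\tau_q-\tfrac12\gamma\sum_{q<j<J}\tau_j.$$

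If $J>q+N$, the sum is at least $N\tau_q/2$ and the right side is negative. Thus $J\le q+N$, so $\tau_q\le2\tau_J$ and the claim follows.

Suppose the core, with column set $A$, is not exact. Put $h=3G^2\tau_J\le\delta$. The set $\{z\in S\colon w_A(z)\ge w^*+h\}$ is then nonempty. Lemma 2.1, applied at the optimal point nearest to $\pi^J$, shows that it contains a point $z$ with

$$|z-\pi^J|\le\rho_J+h/\gamma\le5G^2\tau_J/\gamma.$$

By (2.5), each of the $N+1$ steps of the core reduces the squared distance to $z$ by at least $t_j(2h-G^2\tau_J)\ge\frac52G^2\tau_J^2$. Hence $N+1\le10\kappa^2$, a contradiction. ∎

This applies to sufficiently small constant steps. It also applies to steps halved at intervals of at least $N$ iterations, provided the initial step is large enough.

## 5. Three extremal problems

In this section and the next two, $S=E^n$. Our first problem shows that $N$ cannot be replaced by $N-1$ in Theorem 4.2(b) or (c).

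**Theorem 5.1.** *Let $n\ge4$, $w(\pi)=-\max_i|\pi_i|$, and $t_j=(j+1)^{-p}$ with $0<p\le1$. Then $\kappa^2=n$, and there is a starting point for which no ties occur and $P(J,J+n-1)$ is infeasible for every $J$.*

**Proof.** The $v_k$ are the coordinate unit vectors and their negatives. The convex hull of $m$ of them contains the origin if two are opposite, and is otherwise at distance $m^{-1/2}$. Thus $G=1$ and $\gamma=n^{-1/2}$.

Put $\alpha_j=t_j-t_{j+n}+t_{j+2n}-\cdots$. Both $t_j$ and $t_j-t_{j+1}$ decrease strictly to zero, so

$$\alpha_j>\alpha_{j+1}>0,\qquad\alpha_j+\alpha_{j+n}=t_j.$$

Start at $\pi^0=(\alpha_0,\dots,\alpha_{n-1})$. If the coordinates of $\pi^j$ have absolute values $\alpha_j,\dots,\alpha_{j+n-1}$, then step $j$ changes the coordinate $\pm\alpha_j$ to $\mp\alpha_{j+n}$. By induction the coordinates are chosen in cyclic order. Any $n$ consecutive $v^j$ are therefore linearly independent. ∎

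In that example the dimension grows with $\kappa$. The order $\kappa^2$ is needed already in the plane, and from every starting point.

**Theorem 5.2.** *Let $M\ge100$ and*

$$w(\pi)=-\max\{\pi_1+M|\pi_2|,\ -11\pi_1+4M|\pi_2|,\ -35\pi_1+7M|\pi_2|\}.$$

*Then $\kappa^2\le50M^2$. In every run satisfying (2.3) and $t_{j+1}/t_j\to1$, the core $P(J,J+\lfloor M^2/500\rfloor)$ is infeasible for infinitely many $J$.*

**Proof.** Call the vectors $(-1,\pm M)$, $(11,\pm4M)$, $(35,\pm7M)$ types 0, 1, 2. To find $\gamma$ in the plane it suffices to examine segments. The segment joining the two vectors of type 0 is at distance 1 from the origin. The lines from $(-1,M)$ to $(11,-4M)$ and to $(35,-7M)$ are at distances $7M/\sqrt{144+25M^2}$ and $28M/\sqrt{1296+64M^2}$, both greater than 1, as are their reflections. On every other segment one coordinate has absolute value at least 11 throughout. Thus $\gamma=1$ and $\kappa^2=49M^2+1225\le50M^2$.

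A feasible core must contain a vector of type 0 and one of another type. By Theorem 4.2(a), there are therefore infinitely many $J$ such that step $J-1$ has type 0 and step $J$ does not. Put $N=\lfloor M^2/500\rfloor$ and $r_j=t_j/t_J$, and take any such $J$ so large that

$$\sum_{j=J-1}^{J+N}|r_j-1|\le1/700. \tag{5.1}$$

We show that none of the steps $J,\dots,J+N$ has type 0.

Set $h_j=|\pi^j_2|/(Mt_J)$ and $s_j=4\pi^j_1/(M^2t_J)$. The steps act as follows.

| type | possible only if | $h_{j+1}$ | $s_{j+1}-s_j$ |
|---|---|---|---|
| 0 | $h_j\le s_j$ | $\lvert h_j-r_j\rvert$ | $-4r_j/M^2$ |
| 1 | $s_j\le h_j\le2s_j$ | $\lvert h_j-4r_j\rvert$ | $44r_j/M^2$ |
| 2 | $2s_j\le h_j$ | $\lvert h_j-7r_j\rvert$ | $140r_j/M^2$ |

Write $r=r_{J-1}$ and $h=h_J$. The choice of $J$ gives

$$|h_{J-1}-r|=h\ge s_J\ge h_{J-1}-4r/M^2.$$

This excludes $h_{J-1}\ge r$. So $h=r-h_{J-1}$ and $2h\ge r-4r/M^2$, whence $0.49\le h\le1.01$. The table and (5.1) now give $s_j<1.3$ for $J\le j\le J+N$. In this range, therefore, $h_j\ge2.6$ forces type 2. Also by (5.1), $h_j$ differs by at most $0.01$ from the value obtained from $h$ by the same sequence of types with all $r_j=1$. "Near" will refer to this tolerance.

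Suppose a step of type 2 is taken with $h_j$ near $h$. Then $h_{j+1}$ is near $7-h$, the next step has type 2, and $h_{j+2}$ is near $h$ again. Moreover,

$$s_{j+2}\le\tfrac12(h+0.01)+0.03<h-0.01\le h_{j+2},$$

so step $j+2$ does not have type 0. If instead a step of type 1 is taken with $h_j$ near $h$, the later values are alternately near $4-h$ and $3+h$. Both exceed $2.9$, so all remaining steps in the range have type 2. Thus type 0 does not occur. ∎

Our third problem determines which monotone step sizes give cores of bounded length at all.

**Theorem 5.3.** *For a positive nonincreasing sequence $t_j\to0$, the following are equivalent.*

(a) *For every problem (1.1) and every run with these steps, there is an $N$ such that $P(J,J+N)$ is exact for all $J$.*

(b) *The same holds for all unconstrained problems with $n=2$ and $K=4$.*

(c) *For every $\Lambda$ there is an $m$ such that $t_j+\dots+t_{j+m}\ge\Lambda t_j$ for all $j$.*

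*In (a), $S$ may be any polyhedron as in Section 1.*

**Proof.** Clearly (a) implies (b). Assume (b), let $M\ge2$, and start at the origin with

$$w(\pi)=-\max\{\pi_1+2M|\pi_2|,\ -3M\pi_1+4M|\pi_2|\}.$$

The origin is the only maximizer, and $w^*=0$. Put

$$\Psi_j=\max\{2\pi_1^j,\ \pi^j_1+\tfrac12|\pi^j_2|\}\le2\rho_j.$$

A step along $(3M,\pm4M)$ raises both terms of this maximum by at least $Mt_j$. A step along $(-1,\pm2M)$ requires $2M|\pi_2^j|\le(3M+1)\pi_1^j$, and hence $|\pi_2^j|\le2\pi_1^j=\Psi_j$. After it, the first term is $\Psi_j-2t_j$, and the second is at least

$$\pi_1^j-t_j+Mt_j-\tfrac12|\pi_2^j|\ge(M-1)t_j.$$

Since $\Psi_0=0$, induction gives for every $j$

$$\Psi_{j+1}\ge\max\{\Psi_j-2t_j,\ (M-1)t_j\}. \tag{5.2}$$

Let $N\ge1$ be as in (b). Feasibility of $P(J,J+N)$ implies $v^q\cdot\pi^J\ge0$ for some $q$ in that core. Then $w(\pi^q)\ge-G|\pi^q-\pi^J|$, and so

$$w(\pi^J)\ge-2G|\pi^q-\pi^J|\ge-2G^2Nt_J.$$

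Choose an integer $m\ge4G^2N/\gamma$. By (2.4), $\Psi_J\le mt_J$ for all $J$. With $T=t_j+\dots+t_{j+m}$, (5.2) and monotonicity give

$$(M-1)t_j-2T\le\Psi_{j+m}\le mt_{j+m}\le T.$$

Since $M$ is arbitrary, (c) follows.

Finally assume (c), which implies (2.3). For a given problem take $\tau_j=t_j$, $\Lambda=2\kappa^2+1$, and the corresponding $m$. Call $q$ *close* if $\rho_q\le2Rt_q$. By (2.6) there are infinitely many close indices. If $q$ is close and none of $q+1,\dots,q+m$ is, then

$$\rho_{q+m+1}\le2Rt_q-\tfrac12\gamma(\Lambda-1)t_q=0,$$

so $q+m+1$ is close. Thus for all large $J$ there is a close $q$ with $J\le q\le J+m$ and $q\ge J_1$. By (2.6), $\rho_j\le2Rt_q$ for all $j\ge q$. If $P(q,q+m)$ were not exact, (4.1) would give $\gamma\Lambda\le4R=2\kappa^2\gamma$, which is false. Hence $P(J,J+2m)$ is exact for all large $J$. A larger $N$ accommodates the finitely many other $J$. ∎

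Condition (c) fails whenever $\liminf t_{j+1}/t_j=0$, which is compatible with (2.3). So (2.3) alone does not bound $J^*-J$, and the exceptional set in Theorem 4.2(c) can be infinite.

## 6. The assignment problem

For $n$ workers, $n$ jobs and costs $c_{ir}$, the function used in [10] is

$$w(\pi)=\sum_i\pi_i+\sum_r\min_i(c_{ir}-\pi_i).$$

A column gives each job to some worker, and $(v_k)_i$ is one minus the number of jobs given to worker $i$. The components of $v_k$ sum to zero, and $G^2=n(n-1)$. Here it is natural to enlarge the core by keeping the individual worker–job pairs of its columns and recombining them freely. For this enlarged core the count is polynomial.

**Theorem 6.1.** *Let $n\ge8$, and let the steps satisfy the hypotheses of Theorem 4.2(b). For all large $J$, the pairs used in steps $J,\dots,J+\lfloor n^2(n-1)/4\rfloor$ contain a one-to-one assignment, and every such assignment is optimal.*

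**Proof.** Call $(i,r)$ *tight* if $i$ minimizes $c_{ir}-\pi_i^*$. The set $A^*$ consists of the columns that use only tight pairs. A one-to-one assignment made of tight pairs has $v_k=0$ and cost $w^*$, so it is optimal. This proves the last assertion for $J\ge J_1$.

The proofs of Lemma 2.2 and Theorem 4.2(b) use $\gamma$ only through property (ii), (2.4) and (4.1), and part (b) needs the last two only from step $J_1$ on. We verify all three with $\gamma$ replaced by $\gamma_0=2/\sqrt n$, and with "exact" meaning that the pairs contain a one-to-one assignment. This suffices, because $G^2/\gamma_0^2=n^2(n-1)/4$.

Property (ii) holds since a nonzero $v_k$ has length at least $\sqrt2\ge2\gamma_0$.

For (2.4), let $j\ge J_1$ and

$$x=\pi^j-\pi^*=-\sum_{q\ge j}t_qv^q.$$

The components of $x$ sum to zero. Let $k\in A^*$ give each job to a worker with largest $x_i$ among those tight for that job. For $\min x_i\le\theta<\max x_i$, let $e_\theta$ be the indicator vector of $\{i\colon x_i>\theta\}$. Then $e_\theta\cdot x>0$, so $e_\theta\cdot v^q<0$ for some $q\ge j$. The column $k$ minimizes the integer $e_\theta\cdot v_k$ over $A^*$, and therefore $e_\theta\cdot v_k\le-1$. Integrating over $\theta$, we obtain

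$$w^*-w(\pi^j)\ge-x\cdot v_k\ge\max x_i-\min x_i\ge2|x|/\sqrt n=\gamma_0\rho_j.$$

The last inequality holds because a variance is at most one quarter of the squared range.

For (4.1), suppose the pairs of steps $J,\dots,J^*$ contain no one-to-one assignment. By Hall's theorem, there is a set $U$ of workers that receives more than $|U|$ jobs at each of these steps. Let $d$ have components $|U|/n-1$ on $U$ and $|U|/n$ elsewhere. Then $|d|\le\sqrt n/2$, and $d\cdot v^j\ge1$ at each of these steps. Summing and using (3.2) gives (4.1) with $\gamma_0$. ∎

## 7. The traveling-salesman problem

In the relaxation of Held and Karp the columns are the 1-trees on $n$ cities. The number $c_k$ is the weight of the 1-tree, and $(v_k)_i$ is its degree at city $i$ minus two. We use two known facts.

First, let $x_k$ be the edge-incidence vector of 1-tree $k$. The map $y\mapsto\sum y_kx_k$ takes the feasible set of the full problem onto the subtour polytope [9]. That polytope consists of the nonnegative edge vectors with total 2 at each city and at least 2 across each cut.

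Second, for even $n\ge6$ the subtour polytope has a vertex $x^*$ with a coordinate $x^*_e=1/F_{n/2}$, where $F_1=F_2=1,F_3,\dots$ are the Fibonacci numbers (Pritchard [17, Section 4 and Proposition 10]).

**Theorem 7.1.** *For each even $n\ge6$ there are edge weights with the following property. In any run satisfying (2.3) and $t_{j+1}/t_j\to1$, if $P(J,J+N)$ is exact for all large $J$, then $N+1\ge F_{n/2}$.*

**Proof.** Choose weights whose unique minimizer on the subtour polytope is $x^*$. Give the columns of steps $J_1,\dots,q$ the weights $t_j/T_q$, where $T_q=\sum_{j=J_1}^qt_j$. These columns lie in $A^*$, and the weighted mean of their $v^j$ is $(\pi^{q+1}-\pi^{J_1})/T_q$, which tends to zero. Every limit point of the resulting distributions on $\{1,\dots,K\}$ is therefore feasible for the full problem and has cost $w^*$. It follows that the weighted frequency of the edge $e$ tends to $x_e^*$.

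On the other hand, every exact core contains a 1-tree using $e$. Divide the late steps into blocks of $N+1$. Each block uses $e$, and the ratios of the step sizes within a block tend to one. Hence $x_e^*\ge1/(N+1)$. ∎

## 8. Conclusions

Under (2.3), with slowly varying steps, the subgradient method eventually carries an exact solution of the linear program in its last $\lfloor\kappa^2\rfloor+1$ columns. No uniqueness, nondegeneracy or rationality is needed, and no smaller count is valid in general. Since constraints are allowed, the result includes the resource-allocation form of the multicommodity flow problem in [10], whether or not the iteration terminates.

Whether such a core is short depends on the problem. For the assignment problem a cubic number of late steps suffices when pairs are recombined, while the traveling-salesman relaxation can require exponentially many. We have not determined the best coefficient of $\kappa^2$ in a fixed dimension. Our explicit condition on $J$ is proved for cores of length about $10\kappa^2$, and we do not have one for the sharp length.
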